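# A balanced depth-first search algorithm for optimal triangulation of Bayesian networks in polynomial space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian network; optimal triangulation; total table size; pivot clique pruning; polynomial space

## Abstract

The cost of junction tree inference is governed by the total table size of a triangulation of the moral graph. Li and Ueno minimize this quantity by depth-first search. Their pivot clique pruning theorem reduces the number of elimination orders searched from $n!$ to at most $(n-2)!$, where $n$ is the number of variables. Dynamic programming lowers the time to $\mathcal O^*(1.7347^n)$, but it needs exponential memory. In polynomial space, the best bound we know of for a comparable search is the $\mathcal O(2.6151^n)$ bound that Fomin and Villanger proved for treewidth. We propose a deterministic algorithm that finds a triangulation of minimum total table size in $\mathcal O^*(2.328^n)$ time and polynomial space, for any network whose variables each have at least two states. It rests on two techniques: (1) a pruning rule that halves the number of vertices outside the pivot clique at every recursive step, and (2) a counting argument that bounds all subproblems together. The same bounds hold for weighted treewidth and for minimum fill-in with nonnegative weights.

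## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph and one conditional probability table per variable. The standard method for exact inference is the junction tree algorithm [1]. It triangulates the moral graph of the network and passes messages between the resulting cliques. Its cost depends strongly on the triangulation chosen.

Several criteria are used to compare triangulations. Treewidth considers the number of variables in the largest clique, and weighted treewidth considers the largest table. The total table size adds up the tables of all cliques, so it reflects the work of message passing most closely. Minimizing it is NP-hard [2].

Ottosen and Vomlel [3] solved this problem by depth-first search over elimination orders. Li and Ueno [4] proved that each search node can ignore the vertices of one clique, called the pivot clique. This leaves at most $(n-2)!$ orders. Both algorithms also merge equivalent nodes by means of a map that may have exponential size.

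A second approach uses the potential maximal cliques of Bouchitté and Todinca [5]. Korhonen, Berg and Järvisalo [6] applied it to total table size. With the enumeration algorithm of Fomin and Villanger [7], it takes $\mathcal O^*(1.7347^n)$ time and exponential space. (The notation $\mathcal O^*$ hides factors polynomial in the input length.) For treewidth in polynomial space, Bodlaender et al. [8] obtained $\mathcal O^*(2.9512^n)$ time, and Fomin and Villanger [9] improved this to $\mathcal O(2.6151^n)$. We know of no better polynomial-space bound for total table size.

Recently, a subexponential algorithm for 3-SAT was announced [10], followed by subexponential algorithms for vertex-ordering problems [11]. That work may supersede the bounds above for unweighted criteria such as treewidth, and we claim no improvement over it. We are not aware of such a result for total table size with arbitrary numbers of states, and our proofs do not use that work.

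In this paper, we minimize total table size in $\mathcal O^*(2.328^n)$ time and polynomial space, assuming that every variable has at least two states. The algorithm strengthens pivot clique pruning in two ways.

1. It uses the pivot clique to divide the problem. Every recursive step halves the number of vertices outside a largest clique.
2. It uses the pivot clique to count subproblems. A subproblem with few vertices outside its pivot clique has a short description, so there cannot be many such subproblems.

The closest earlier algorithm is that of [9]. It chooses a central separator or clique and solves each remaining part with $k$ vertices in $\mathcal O^*(4^k)$ time, using [8]. We keep the idea of a central first step, but there are two differences. First, we select a new pivot clique in every subproblem. Second, the analysis in [9] multiplies the number of parts by the worst cost of one part, whereas we bound the sum of their costs at every depth. Recursion on balanced potential maximal cliques was used earlier by Korhonen [12], with balance measured by an edge clique cover. The new elements here are the analysis with balance measured by the pivot clique and the resulting bound.

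Section 2 recalls the junction tree algorithm, and Section 3 defines the triangulation problem. Section 4 reviews the earlier searches. Section 5 presents the new algorithm, and Section 6 proves its time bound. Section 7 gives conclusions.

## 2. Background

A Bayesian network on variables $x_1,\dots,x_n$ represents the distribution $\prod_i P(x_i\mid PA_i)$, where $PA_i$ is the parent set of $x_i$. Its moral graph is the undirected graph in which each set $\{x_i\}\cup PA_i$ is made complete.

To compile the network, one adds edges until every cycle of length at least four has a chord. The maximal complete sets of the resulting graph can then be arranged in a *junction tree*, in which the sets containing any given vertex form a subtree. Propagation stores and scans one table for each of these sets. Since a compiled network serves many queries, it is worthwhile to make the tables as small as possible.

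## 3. The triangulation problem

We first fix notation and then recall the structure of minimal triangulations.

### 3.1. Notation and definitions

Let $G=(V,E)$ be an undirected graph. For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$. A subscript indicates the graph when necessary. Components are regarded as vertex sets.

As in [4], a *clique* is a maximal complete set. Let $\omega(G)$ be the size of a largest clique, and put
$$\mu(G)=|V|-\omega(G).$$

Each vertex $v$ has $|sp(v)|\ge2$ states, and these numbers are given in binary. The table size of a set $K$ is $ts(K)=\prod_{v\in K}|sp(v)|$. A *triangulation* of $G$ is a supergraph $H$ on $V$ without a chordless cycle of length at least four. Its total table size $tts(H)$ is the sum of $ts(K)$ over the cliques $K$ of $H$. We write $opt(G)$ for the minimum of $tts(H)$.

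A triangulation is *minimal* if no proper subgraph of it is a triangulation of $G$. It is known that $opt(G)$ is attained by a minimal triangulation [13]. Indeed, a nonminimal triangulation has an added edge $uv$ whose removal leaves a triangulation [14]. Such an edge lies in exactly one clique $K$, and $ts(K\setminus\{u\})+ts(K\setminus\{v\})\le ts(K)$.

Components of $G$ can therefore be treated separately. From now on, all graphs to be triangulated are connected.

We use the following immediate property of junction trees.

**(J)** Let $K$ be a clique of a triangulation of $G$, and let $D$ be a component of $G-K$. In a junction tree, all cliques meeting $D$ lie in one branch at $K$. If $K'$ is the neighbor of $K$ in that branch, then $N(D)\subseteq K\cap K'$.

### 3.2. Search space of minimal triangulations

A nonempty connected set $C$ is a *block* of $G$ if $G-N(C)$ has a component $R\ne C$ with $N(R)=N(C)$. We call $R$ an *opposite* of $C$. The *realization* $G_C$ is obtained from $G[N[C]]$ by making $N(C)$ complete. Thus
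$$\omega(G_C)\ge |N(C)|,\qquad \mu(G_C)\le |C|. \tag{1}$$
Every vertex of $N(C)$ has a neighbor in $R$, which is disjoint from $N[C]$. Hence, for a block $C$ and any set $X$,
$$N[X]\subseteq N[C]\quad\text{implies}\quad X\subseteq C. \tag{2}$$

A *potential maximal clique* (PMC) of $G$ is a clique of some minimal triangulation of $G$. The *components of* a PMC $K$ are the components of $G-K$.

**Theorem 1** ([5]). *A set $K$ is a PMC of $G$ if and only if*

* *(a) $N(D)\neq K$ for every component $D$ of $G-K$, and*
* *(b) any two nonadjacent vertices of $K$ lie in $N(D)$ for some component $D$ of $G-K$.*

*Every component of a PMC $K$ is a block. The minimal triangulations having $K$ as a clique are exactly the unions of the complete graph on $K$ with one minimal triangulation $H_D$ of $G_D$ for each component $D$.*

In particular, PMCs can be recognized in polynomial time. The set $N(D)$ is not a clique of $H_D$, since otherwise (J) would place it inside another clique. Every clique of $H_D$ therefore meets $D$, and the cliques of the union are $K$ and the cliques of the graphs $H_D$. It follows that the least total table size of a minimal triangulation with clique $K$ is
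$$ts(K)+\sum_{D}opt(G_D), \tag{3}$$
where $D$ ranges over the components of $K$.

## 4. Previous optimal triangulation algorithms

### 4.1. Depth-first search with pivot clique pruning

A node in the search of [3,4] is a partial elimination order, and each child eliminates one more vertex. Theorem 3 of [4] says that, if the remaining graph is incomplete, the children that eliminate a vertex of one chosen clique can be discarded without losing the optimum. Each leaf still represents a single triangulation, which limits this type of search.

**Example 1.** For $k\ge2$, let $M_k$ consist of complete graphs on $\{u_1,\dots,u_k\}$ and $\{v_1,\dots,v_k\}$ together with the edges $u_iv_i$. Eliminate the vertices $u_i$ in any order. This adds $v_iu_j$ exactly when $u_i$ precedes $u_j$. Each added edge is the only chord of the cycle $u_iv_iv_ju_j$. Thus $M_k$ has at least $k!=(n/2)!$ minimal triangulations.

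### 4.2. Previous work on polynomial-space search

Formula (3) avoids factorial growth, because the components are optimized independently. Fomin and Villanger [9] proved that a vertex lies in at most $\binom{k+s-1}{s}$ connected sets with $k$ vertices and $s$ neighbors. They combined this with an $\mathcal O^*(4^k)$ search inside each set.

That analysis allows both the number of sets and the cost of each set to be as large as possible. For the search proposed below, we show that the two cannot be this large together.

## 5. New algorithm

### 5.1. Balanced pivot clique pruning

We call a PMC $K$ of $G$ *balanced* if
$$\mu(G_D)\le \mu(G)/2\quad\text{for every component $D$ of $K$.}$$

**Example 2.** In Example 1, $\mu(M_k)=k$. The set $K=\{v_1,\dots,v_i,u_i,\dots,u_k\}$ is a PMC, and the sets $\{u_1,\dots,u_{i-1}\}$ and $\{v_{i+1},\dots,v_k\}$, when nonempty, are its components. By (1), $K$ is balanced for $i=\lceil k/2\rceil$. Once $K$ is chosen, the two halves are ordered independently.

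We first describe a PMC by its components. Let $K$ be a PMC, let $x\in K$, and let $F$ be empty or a component of $K$. Define $\mathcal D(K,x,F)$ to be the family of components $D\neq F$ of $K$ with $x\in N(D)$. Let $X(K,x,F)$ be the union of $\{x\}$ and these components. The next two lemmas adapt the vertex representation of PMCs in [9].

**Lemma 1.** *With $X=X(K,x,F)$, we have $K=\{x\}\cup N(F)\cup(N(X)\setminus F)$.*

**Proof.** We have $N(X)\subseteq K\cup F$ and $N(F)\subseteq K$, which gives one inclusion. Now let $u\in K\setminus(\{x\}\cup N(F))$. By Theorem 1(b), either $u$ is adjacent to $x$, or both lie in $N(D)$ for a component $D$. In the latter case $D\ne F$. Thus $u\in N(X)\setminus F$. □

**Lemma 2.** *In a graph with $n$ vertices, the following can be listed without repetition in polynomial space:*

* *(a) for a given block $C$, the PMCs having $C$ as a component, in $\mathcal O^*(2^{n-|N[C]|})$ time;*
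* *(b) given a clique $Q$, all PMCs, in $\mathcal O^*(2^{n-|Q|})$ time.*

**Proof.** Put $Y=V\setminus N[C]$ in (a) and $Y=V\setminus Q$ in (b). In (b), we test $K=Q$ separately. We claim that every other required PMC $K$ contains a vertex $x$ with $X(K,x,\emptyset)\subseteq Y$.

In (a), take $x\in K\setminus N(C)$. In (b), if $Q\subsetneq K$, take $x\in K\setminus Q$. Otherwise $Q$ meets a component $F$ of $K$. Then $Q\subseteq N[F]$, and we take $x\in K\setminus N(F)$. This proves the claim.

By Lemma 1, it suffices to test $\{x\}\cup N(X)$ for all $x\in X\subseteq Y$. To avoid repetition, fix an order of $V$. Output $K$ only if $x$ is its first vertex satisfying the claim and $X=X(K,x,\emptyset)$. □

We can now state the pruning rule.

**Theorem 2** (Balanced pivot clique pruning). *Let $G$ be connected and incomplete. Every minimal triangulation of $G$ has a clique that is a balanced PMC. Hence $opt(G)$ is the minimum of (3) over the balanced PMCs. These can be listed without repetition in $\mathcal O^*(2^{3\mu(G)/2})$ time and polynomial space.*

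**Proof.** Write $\mu=\mu(G)\geq1$, and take a largest clique $Q$ of $G$ as the pivot. Root a junction tree of the triangulation at a clique containing $Q$. For each clique $K$ of the tree, let $A(K)$ be the set of vertices outside $Q$ that occur only in the subtree rooted at $K$. At the root this set has size $\mu$. We can therefore choose $K$ such that $|A(K)|>\mu/2$ and $|A(K')|\le\mu/2$ for every child $K'$.

Let $D$ be a component of $K$. By (J), there are two cases.

1. The cliques meeting $D$ lie in the subtree of a child $K'$. Then $D\subseteq A(K')$, and (1) gives $\mu(G_D)\le\mu/2$.
2. They lie outside the subtree of $K$. Every vertex of $N[D]$ occurs in one of them, so $N[D]\cap A(K)=\emptyset$. Fewer than $\mu/2$ vertices of $G_D$ then lie outside the complete set $Q\cap N[D]$.

Thus $K$ is balanced.

To test whether at most $k$ deletions make a graph complete, choose a nonadjacent pair and branch on which vertex to delete. This takes $\mathcal O^*(2^k)$ time and polynomial space. Trying $k=0,1,\dots$ finds $Q$ in $\mathcal O^*(2^\mu)$ time. Lemma 2(b) then lists all PMCs in $\mathcal O^*(2^\mu)$ time, and each is tested for balance in $\mathcal O^*(2^{\mu/2})$ time. □

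Algorithm 1 applies this rule recursively. For brevity, the pseudocode returns only values. A triangulation is obtained by keeping the corresponding cliques with each value.

**Algorithm 1.** Depth-first search with balanced pivot clique pruning.

```
1: function Search(J)
2:     if J is complete then return ts(V(J))
3:     best ← ∞
4:     for each balanced PMC K of J do                 ▷ Theorem 2
5:         t ← ts(K)
6:         for each component D of K do t ← t + Search(J_D)
7:         best ← min(best, t)
8:     return best
```

### 5.2. Proposed depth-first search algorithm

The first step of the search is treated differently. In the input graph $G$ with $n$ vertices, call a block $C$ *small* if $|C|+|N[C]|\le n$. The next lemma is the central clique argument of [8,9].

**Lemma 3.** *Every minimal triangulation of $G$ has a clique all of whose components are small.*

**Proof.** An edge $KK'$ of a junction tree divides $V\setminus(K\cap K')$ into two sides. Direct the edge toward a side with at least as many vertices as the other. Some clique $K$ has no outgoing edge.

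By (J), a component $C$ of $K$ lies in the far side $A$ of an edge $KK'$, and $N(C)\subseteq K\cap K'$. Hence $|C|+|N[C]|\le 2|A|+|K\cap K'|\le n$. □

Algorithm 2 chooses a largest component before it chooses the clique. The result for that component is shared by all cliques in the inner loop.

**Algorithm 2.** Proposed optimal triangulation algorithm.

```
 1: function Triangulate(G)
 2:     if G is complete then return ts(V)
 3:     best ← ∞
 4:     for each small block C of G do                 ▷ Test all subsets of V
 5:         t0 ← Search(G_C)
 6:         for each PMC K with C as a largest component do    ▷ Lemma 2(a)
 7:             t ← ts(K) + t0
 8:             for each component D ≠ C of K do t ← t + Search(G_D)
 9:             best ← min(best, t)
10:     return best
```

**Theorem 3** (Main theorem). *Let $G$ be a graph with $n$ vertices, each having at least two states. Algorithm 2, applied to each component of $G$, finds a triangulation of minimum total table size in $\mathcal O^*(2.328^n)$ time and polynomial space.*

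The proof is completed in Section 6.2.

## 6. Analysis

### 6.1. Counting blocks and potential maximal cliques

For a block $C$ of $G$, define
$$w_G(C)=\min\{|C|,\ \mu(G_C)+1\}.$$
For a family $\mathcal D$ of blocks, let $w_G(\mathcal D)=\sum_{D\in\mathcal D}w_G(D)$.

A *witness* for $C$ is a connected set $W\subseteq C$ with $N[W]=N[C]$. By (2), a witness determines its block. We construct witnesses by a connected version of the dominating sequences of [15].

**Lemma 4.** *Every vertex $y$ of a block $C$ lies in a witness for $C$ of size at most $w_G(C)$.*

**Proof.** Start with $y_1=y$, and write $W_i=\{y_1,\dots,y_i\}$. As long as possible, choose $y_{i+1}\in C\cap N(W_i)$ with a neighbor $z_{i+1}\notin N[W_i]$. Let $W=W_k$ be the final set. It is connected and has at most $|C|$ vertices.

Every vertex of $C\cap N[W]$ has all its neighbors in $N[W]$. Since $C$ is connected, it follows that $C\subseteq N[W]$, and then that $N[C]=N[W]$.

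Let $Q$ be a largest clique of $G_C$. If $W\cap Q=\emptyset$, then $k\le\mu(G_C)$. Otherwise, let $y_h$ be the first chosen vertex in $Q$. It has the same neighbors in $G$ and $G_C$, so $Q\subseteq N[W_h]$. Therefore
$$y_1,\dots,y_{h-1},\ z_{h+1},\dots,z_k$$
are distinct vertices of $N[C]\setminus Q$. Thus $k-1\le\mu(G_C)$. □

For blocks, the next lemma sharpens the count of connected sets in [9] by replacing $|C|$ with $w_G(C)$. Its proof uses the disjoint events argument known from Tuza's set-pair inequality [16].

**Lemma 5.** *Let $G$ have at most $n$ vertices, let $0<p<1$, and put $q=1-p$.*

*(a) Summing over the blocks of $G$, we have*
$$\sum_C p^{w_G(C)}q^{|N(C)|}\le n.$$

*(b) Fix a vertex $x$ and a set $F$ that is empty or a block. Summing over the PMCs that contain $x$ and, if $F\neq\emptyset$, have $F$ as a component, we have*
$$\sum_K p^{w_G(\mathcal D(K,x,F))}q^{|K\setminus N(F)|}\le1.$$

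**Proof.** Mark each vertex independently with probability $p$.

(a) Fix a vertex $y$. For each block $C\ni y$, take a witness $W_C\ni y$ from Lemma 4. Consider the event that all of $W_C$ is marked and none of $N(C)$ is marked. Its probability is at least the term for $C$.

Suppose that the events for $C$ and $C'$ both occur. The connected set $W_C$ contains $y$ and avoids $N(C')$, so it lies in $C'$. Hence $N[C]\subseteq N[C']$, and $C\subseteq C'$ by (2). By symmetry, $C=C'$. The events are thus disjoint, and summing over $y$ proves (a).

(b) For each $D\in\mathcal D(K,x,F)$, take a witness from Lemma 4 that contains a neighbor of $x$. Consider the event that all vertices of these witnesses are marked and none of $K\setminus N(F)$ is marked. Its probability is at least the term for $K$.

Suppose that the events for $K$ and $K'$ both occur. The witness of $D\in\mathcal D(K,x,F)$ avoids $N[F]$, because $D$ does. It avoids $K'\setminus N(F)$, because it is marked. It therefore lies in some $D'\in\mathcal D(K',x,F)$, and (2) gives $D\subseteq D'$.

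The same holds with $K$ and $K'$ exchanged. Each family consists of disjoint sets, so the two families are equal. Lemma 1 gives $K=K'$, and the events are again disjoint. □

We next show that each subproblem of a block is again a block, either of the same graph or of a realization.

Let $C$ be a block of $G$ with a fixed opposite $R$. Put $S=N_G(C)$ and $J=G_C$, and let $K$ be a PMC of $J$. Call a component of $J-K$ *inner* if it avoids $S$, and *outer* otherwise. Since $S$ is complete in $J$, there is exactly one outer component if $S\not\subseteq K$, and none otherwise. Let $R'$ be the component of $G-K$ containing $R$, and put $S'=N_G(R')$.

**Lemma 6.** *In this setting, the following hold.*

* *(a) $K$ is a PMC of $G$. Every inner component $D$ is a component of $G-K$, and $J_D=G_D$.*
* *(b) Some $x\in K$ is adjacent in $G$ to no component of $G-K$ other than inner ones.*
* *(c) If there is no outer component, then $G$, $K$ and $R'$ determine $C$.*
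* *(d) If $U$ is the outer component, put $G'=G_{R'}$ and $C'=C\cap V(G')$. Then $C'$ is a block of $G'$, with $N_{G'}(C')=S$ and $G'_{C'}=J_U$. Moreover, $G$, $R'$ and $C'$ determine $C$.*

**Proof.** Vertices of $C$ have the same neighbors in $G$ and $J$. Thus an inner component $D$ is a component of $G-K$, with the same neighborhood. Since $S\cap N[D]\subseteq N(D)$, we also have $J_D=G_D$.

If $S\subseteq K$, then $R'=R$ and $S'=S$. Here $S\ne K$, since otherwise $C$ would violate Theorem 1(a) in $J$. The block $C$ is the component of $G-S'$ containing $K\setminus S'$. This proves (c).

Suppose instead that the outer component $U$ exists. Then $S\setminus K\subseteq R'$. Every vertex of $U$ reaches $S\setminus K$ by a path in $J[U]$, and up to its first vertex in $S$ this path uses edges of $G$. Hence $R'\cap N_G[C]=U$. A vertex of $K\cap S$ is adjacent to $R'$ in $G$ and to $U$ in $J$. A vertex of $K\cap C$ has the same neighbors in both graphs. Consequently $S'=N_J(U)$.

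In both cases, $S\cap K\subseteq S'\subsetneq K$. A component of $G-K$ that is neither inner nor $R'$ avoids $N_G[C]$, so its neighborhood lies in $S\cap K$. Thus every component that is not inner has its neighborhood in $S'$. This gives condition (a) of Theorem 1 in $G$, and any $x\in K\setminus S'$ satisfies part (b) of the lemma.

Two vertices of $K$ that are nonadjacent in $G$ either both lie in $S\cap K\subseteq S'$ or are nonadjacent in $J$. In the latter case, both lie in $S'$ or in the neighborhood of one inner component. This gives condition (b) of Theorem 1 and proves part (a).

It remains to prove (d). We have $V(G')\cap N_G[C]=U\cup S'=C'\cup S$. A vertex of $S\setminus K$ has a neighbor in $C$, and that neighbor belongs to $N_G[R']$. Hence $C'\neq\emptyset$.

A path of $G$ can leave and re-enter $V(G')$ only at vertices of $S'$, which is complete in $G'$. If both ends of the path are in $V(G')$, deleting its vertices outside $V(G')$ therefore leaves a path of $G'$. Applied to paths inside $C$, this shows that $C'$ is connected in $G'$. Applied to paths from $s\in S$ to $C'$ inside $C\cup\{s\}$, it shows that $S\subseteq N_{G'}(C')$.

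The edges added in $G'$ lie inside $S'\subseteq N_G[C]$, so $N_{G'}(C')=S$. The edges at $R$ are unchanged, so $R$ is an opposite of $C'$ in $G'$. Both $G'_{C'}$ and $J_U$ are obtained from $G[C'\cup S]$ by making $S$ and $S'$ complete. Finally, $C$ is the component of $G-N_{G'}(C')$ containing $C'$. □

### 6.2. Size of the search tree

Define $T(J)=1$ for complete $J$. Otherwise, define
$$T(J)=2^{3\mu(J)/2}+\sum_{K\text{ balanced}}\ \sum_{D\text{ component of }K}T(J_D). \tag{4}$$
By Theorem 2, Search$(J)$ takes $\mathcal O^*(T(J))$ time.

We use a different marking probability at each depth $j\geq0$. Put $\kappa=2.065$ and
$$t_j=\frac1{\kappa2^j},\qquad p_j=\frac{t_j}{1+t_j},\qquad q_j=1-p_j,$$
$$a_j=\prod_{i\ge j}(1/p_i)^{2^{j-i-1}},\qquad b_j=\prod_{i\ge j}(1+t_i).$$
These numbers satisfy
$$a_j^2=a_{j+1}/p_j,\qquad b_j=b_{j+1}/q_j. \tag{5}$$
The *potential* of a graph $J$ at depth $j$ is
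$$\Phi_j(J)=a_j^{\mu(J)}\,b_j^{\omega(J)}.$$

**Lemma 7.** *Let $c=e^{0.845}<2.328$. For all $j\geq 0$:*

* *(a) $a_{j+1}p_j\ge1$, $\ b_{j+1}\ge1/q_j$, and $b_jp_j\le1$;*
* *(b) $1/p_j\le2^{j+2}$ and $a_j\le2^{j+3}$;*
* *(c) $2^{3/2}/a_j+1/b_j\le1$;*
* *(d) $a_0\le c^2$ and $b_0\le c$.*

**Proof.** The weights $2^{j-i-1}$, $i\ge j$, sum to one, and the mean of $i$ under them is $j+1$. Thus $a_j$ is a weighted geometric mean of the increasing numbers $1/p_i=1+\kappa2^i\le2^{i+2}$. This proves (b) and the first inequality in (a). The rest of (a) follows from
$$b_{j+1}\ge1+\sum_{i>j}t_i=1+t_j,\qquad b_j\le e^{2t_j}<3<1/p_j.$$

For (c), write $t=t_j<1/2$. The function $z\mapsto\ln(1+\kappa2^z)$ is convex, so Jensen's inequality gives $a_j\ge1+2/t$. By (a), $b_j\ge(1+t)(1+t/2)^2$. Substituting these bounds reduces (c) to
$$2^{3/2}(t^2+3t+2)\le t^2+5t+8.$$
The left side minus the right side increases for $t\ge0$ and is negative at $t=1/2$.

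For (d), the values $\ln(1+t_i)$ for $i=0,\dots,4$ are at most
$$0.39492,\quad0.21683,\quad0.11428,\quad0.05878,\quad0.02982.$$
The remaining values sum to at most $t_4<0.03027$. Hence $\ln b_0<0.845$. Bounding each value with $i\ge4$ by $0.02982$, we also obtain
$$\ln a_0=\ln(2\kappa)+\sum_{i\ge0}2^{-i-1}\ln(1+t_i)<1.41828+0.27150<1.69.\qquad\square$$

The next lemma shows that the drop in potential from a problem to a subproblem supplies the factors needed in Lemma 5.

**Lemma 8.** *Let $K$ be a balanced PMC of $J$, and let $D$ be one of its components. Let $w$ be the sum of $w_J(D')$ over its components $D'\neq D$. If $0\le s\le\max\{|K|,\omega(J)\}$, then*
$$\frac{\Phi_{j+1}(J_D)}{\Phi_j(J)}\le p_j^{\,w}\,q_j^{\,|K\setminus N_J(D)|+s}.$$

**Proof.** All neighborhoods are taken in $J$. Put $v=|V(J)|$, $m=\mu(J_D)$ and $\tau=v-m-w$. Since $|D|+|N(D)|=m+\omega(J_D)$,
$$\tau=\omega(J_D)+|K\setminus N(D)|+\sum_{D'\ne D}\bigl(|D'|-w_J(D')\bigr).$$
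Every term of the sum is nonnegative. With (1), this gives
$$\tau\ge\omega(J_D)+|K\setminus N(D)|\ge|K|.$$
For $D'\ne D$, Theorem 1(a) gives $|K|\ge|N(D')|+1$. Therefore
$$\tau\ge|K|+|D'|-\mu(J_{D'})-1\ge\omega(J_{D'}).$$
Every complete set of $J$ lies in $K$ or in the closed neighborhood of one component. Hence $\tau\ge\omega(J)$, and so $\tau\ge s$.

Write $p=p_j$ and $q=q_j$. Using Lemma 7(a), (5) and $m\le\mu(J)/2$, we obtain
$$
\begin{aligned}
\Phi_{j+1}(J_D)\,p^{-w}q^{-|K\setminus N(D)|-s}
&\le a_{j+1}^{m}\,p^{-w}\,b_{j+1}^{\tau}\,q^{-\tau}\\
&=(a_{j+1}p)^m\,p^{-v}\,(b_jp)^\tau\\
&\le(a_{j+1}p)^{\mu(J)/2}\,p^{-v}\,(b_jp)^{\omega(J)}\\
&=\Phi_j(J).\qquad\square
\end{aligned}
$$

We now bound the costs of all blocks together.

**Lemma 9.** *For every connected graph $G$ with at most $n$ vertices, where $n\geq2$,*
$$\sum_{C\text{ block of }G}\frac{T(G_C)}{\Phi_0(G_C)}\le n^{\mathcal O(\log n)}.$$

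**Proof.** Write $\rho_j(J)=T(J)/\Phi_j(J)$, and let $L=\lfloor\log_2n\rfloor+1$. For $0\le j\le L$, let $Z_j$ be the maximum of
$$\sum_{C\text{ block of }G,\ \ \mu(G_C)\le n/2^j}\rho_j(G_C) \tag{6}$$
over all connected graphs $G$ with at most $n$ vertices. We must bound $Z_0$.

Fix $G$ and $j$, and write $p=p_j$ and $q=q_j$. By Lemma 7(b), $1/p\le8n$ and $a_j\le16n$. Expand each term of (6) by (4). The resulting terms are of three kinds.

*1. Work outside recursive calls.* Put $r=2^{3/2}/a_j$. By Lemma 7(c), $r<1$ and $1/b_j\le1-r$. The contribution of $C$ is
$$r^{\mu(G_C)}b_j^{-\omega(G_C)}\le r^{w_G(C)-1}(1-r)^{|N_G(C)|}.$$
By Lemma 5(a), these contributions sum to at most $n/r\le16n^2$. For $j=L$, all realizations in (6) are complete, so $Z_L\le16n^2$.

Now let $j<L$. Each remaining term is given by a block $C$, a balanced PMC $K$ of $J=G_C$, and a component of $J-K$. By balance, the realization of this component has $\mu\le n/2^{j+1}$. For each pair $(C,K)$, we use the notation of Lemma 6 and fix a vertex $x$ as in its part (b).

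*2. Calls on the outer component $U$.* Apply Lemma 8 to $U$ with $s=|N_J(U)|$. The family $\mathcal D(K,x,\emptyset)$, taken in $G$, consists of inner components, and $w_G=w_J$ on these. Thus
$$\frac{T(J_U)}{\Phi_j(J)}\le p^{w_G(\mathcal D(K,x,\emptyset))}q^{|K|}\,\rho_{j+1}(G'_{C'}).$$
By Lemma 6(d), distinct terms give distinct tuples $(x,K,R',C')$. We sum over all such tuples, starting with the last entry.

For fixed $R'$, the graph $G'$ is fixed, so the sum of $\rho_{j+1}(G'_{C'})$ over $C'$ is at most $Z_{j+1}$. For fixed $K$, there are at most $n$ choices of $R'$. For fixed $x$, Lemma 5(b) bounds the sum of the remaining factors over $K$ by one. The total is therefore at most $n^2Z_{j+1}$.

*3. Calls on an inner component $D$.* Apply Lemma 8 to $D$ with $s=|S|\le\omega(J)$. The other components of $J-K$ include all members of $\mathcal D(K,x,D)$, taken in $G$. They also include $U$ if it exists. In that case, Lemma 6(d) and (1) give
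$$w_J(U)\ge\mu(J_U)\ge w_{G'}(C')-1.$$
Therefore
$$\frac{T(J_D)}{\Phi_j(J)}\le\rho_{j+1}(G_D)\;p^{w_G(\mathcal D(K,x,D))}q^{|K\setminus N_G(D)|}\;\theta,$$
where
$$\theta=\begin{cases}1&\text{if there is no outer component,}\\ p^{w_{G'}(C')-1}q^{|N_{G'}(C')|}&\text{otherwise.}\end{cases}$$

Fix $(D,x,K,R')$. By Lemma 6(c), at most one block $C$ falls in the first case. By Lemma 6(d), blocks in the second case give distinct blocks $C'$ of $G'$. Lemma 5(a), applied in $G'$, bounds the sum of $\theta$ by $1+n/p\le9n^2$.

Summing over $R'$ contributes a factor of at most $n$. For fixed $D$ and $x$, the sum over $K$ contributes a factor of at most one, by Lemma 5(b) with $F=D$. Summing over $x$ contributes at most $n$, and summing $\rho_{j+1}(G_D)$ over $D$ contributes at most $Z_{j+1}$. The total is at most $9n^4Z_{j+1}$.

Adding the three kinds gives
$$Z_j\le16n^2+10n^4Z_{j+1}\qquad(0\le j<L).$$
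Since $L=\mathcal O(\log n)$, the lemma follows. □

**Proof of Theorem 3.** We may assume that $G$ is connected and incomplete.

*Correctness.* By Theorem 2 and induction on $\mu(J)$, Search$(J)$ returns $opt(J)$. By (3), every value compared in line 9 of Algorithm 2 is the total table size of a triangulation.

Take an optimal minimal triangulation and its clique $K$ from Lemma 3. Since $G$ is incomplete, Theorem 1(b) gives $K\ne V$. A largest component $C$ of $K$ is a small block. The algorithm therefore examines $(C,K)$ and finds the optimum.

*Space.* The recursion has depth $\mathcal O(\log n)$. Each level stores a graph, the state of a polynomial-space enumeration, and its current and best solutions. All table sizes have polynomially many bits.

*Time.* Line 4 tests $2^n$ sets. By Lemma 2(a) and Lemma 5(a) with $p=1/2$, the total work in line 6 is, up to a polynomial factor,
$$\sum_C2^{n-|N[C]|}\le2^n\sum_C2^{-w_G(C)-|N(C)|}\le n2^n.$$

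For a block $D$, put $\ell(D)=|D|+|N[D]|$. Lemma 7(d) and (1) give
$$\Phi_0(G_D)\le c^{2\mu(G_D)+\omega(G_D)}\le c^{\ell(D)}. \tag{7}$$
Line 5 makes one call for each block $C$ with $\ell(C)\le n$. By (7) and Lemma 9, the values $T(G_C)$ of these calls sum to at most $c^nn^{\mathcal O(\log n)}$.

Now fix a block $D$ that occurs in line 8. Each call on $D$ comes from a PMC $K$ with components $D$ and $C\neq D$, where $|C|\ge|D|$. Choose $x\in K\setminus N(C)$. The family $\mathcal D(K,x,D)$ contains neither $C$ nor $D$, so
$$w_G(\mathcal D(K,x,D))+|K\setminus N(D)|\le n-|C|-|N[D]|\le n-\ell(D).$$
In particular, $\ell(D)\le n$. By Lemma 5(b) with $p=1/2$, summed over $x$, there are at most $n2^{n-\ell(D)}$ such PMCs. Each has at most $n$ choices of $C$. Using (7), $c\ge2$ and Lemma 9, the calls in line 8 contribute at most
$$n^2\sum_{D:\ \ell(D)\le n}2^{n-\ell(D)}\,T(G_D)\ \le\ n^2c^n\sum_D\frac{T(G_D)}{\Phi_0(G_D)}\ \le\ c^nn^{\mathcal O(\log n)}.$$
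Since $c<2.328$, the total time is $\mathcal O^*(2.328^n)$. □

### 6.3. Other objective functions

The search tree does not depend on the numbers of states, so it also serves for other criteria.

**Corollary 1.** *Let $f$ be a polynomial-time computable rational-valued function on vertex sets. The sum, or the maximum, of $f$ over the cliques can be minimized over the minimal triangulations of an $n$-vertex graph in $\mathcal O^*(2.328^n)$ time and polynomial space. The same bounds hold for treewidth, weighted treewidth, and minimum fill-in with nonnegative rational weights.*

**Proof.** Theorem 2 and Lemma 3 apply to every minimal triangulation. For the first statement, it therefore suffices to replace $ts$ by $f$ in (3) and in both algorithms, and to replace sums by maxima where required. Treewidth and weighted treewidth correspond to $f(K)=|K|-1$ and $f(K)=ts(K)$. Both functions are monotone, so a minimal triangulation is optimal.

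For fill-in, give the edges of the input graph weight zero, and let $e(X)$ be the total weight of the pairs in $X$. We minimize the total edge weight of the triangulation, and again a minimal triangulation is optimal. By Theorem 1, formula (3) becomes
$$e(K)+\sum_D\bigl(opt(G_D)-e(N(D))\bigr).$$
The recursive calls, and hence the bounds, are unchanged. □

## 7. Conclusions

We have given a depth-first search that minimizes total table size in $\mathcal O^*(2.328^n)$ time and polynomial space when all variables have at least two states. It replaces the factorial search bound of pivot clique pruning [4] by a single-exponential one. It also improves on the $\mathcal O(2.6151^n)$ polynomial-space bound of [9] while allowing arbitrary table sizes.

The gain comes from using one quantity, the number of vertices outside the pivot clique, for two purposes. Theorem 2 halves it at every step, and Lemma 4 shows that it bounds the size of a witness for each subproblem.

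These are worst-case results, and we have not evaluated the algorithm experimentally. When exponential memory is available, dynamic programming over PMCs [6,7] still has the better time bound. Whether total table size can be minimized in $\mathcal O^*(2^n)$ time and polynomial space is not settled here.
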